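# Density estimation for associated sampling: the critical covariance decay for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_n$, $n\in\mathbb N$, be associated variables with a common density and covariances of order at most $r^{-a}$ at lag $r$. Suppose that the law of each pair is an absolutely continuous measure plus a measure on the diagonal, and that these parts satisfy the summability conditions introduced by Oliveira. We prove that the kernel density estimator, centered at its mean, is asymptotically normal for every integrable and square integrable kernel. If $a>3$, the bandwidth need only satisfy $h_n\to0$ and $nh_n\to\infty$. If $1<a\le3$, we also require $n^{a-1}h_n^4/(\log n)^{28}\to\infty$. For $h_n=n^{-\beta}$, $0<\beta<1$, this gives normality when $a>\min(1+4\beta,3)$. For every $1<a<\min(1+4\beta,3)$ we construct a stationary associated sequence that satisfies all the other assumptions and for which normality fails. In particular, Oliveira's central limit theorem, which assumes no covariance decay, is false as stated. The case of equality is left open.

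## 1 Introduction

Limit theorems under association usually control the dependence through covariances, by means of the inequalities of Newman [12]. For the kernel density estimator with bandwidth $h_n$ this is costly, because the summands oscillate on the scale $h_n$. Roussas [14] proved asymptotic normality under blocking conditions that include $h_n^{-3}\sum_{r\ge q_n}\mathrm{Cov}(X_1,X_{1+r})\to0$ with $q_nh_n\to0$. For covariances of order $r^{-a}$ this requires $a>4$. Further versions are due to Lin [10] and, for random fields, to Bulinski and Millionshchikov [2]. The noncausal weak dependence theorem of Bardet, Doukhan, Lang and Ragache [1] covers association with $a>5$ and a restriction on the bandwidth, which becomes $a>15$ for $h_n=n^{-1/5}$. The exponent $4$ appears again in the result of Longla, Peligrad and Sang [11] for reversible Markov chains.

Oliveira [13] proposed a different framework. The pairs $(X_j,X_k)$ may put mass on the diagonal, as they do for moving minima. In exchange, the deviations of the pair densities from the product density must be summable, in the spirit of Castellana and Leadbetter [3]. This is more than the boundedness of pair densities used in [1, 14]. Theorem 4.5 of [13] asserts asymptotic normality in this framework, for kernels of bounded variation, with no condition on the covariances. Its proof writes $K=K_1-K_2$ with $K_1,K_2$ monotone, and Lemma 4.3 there bounds the decoupling error by a multiple of $\int(K_1+K_2)^2$. That integral is infinite.

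We show that the statement itself fails, and we find the covariance decay that makes it true. Theorem 3.4 proves asymptotic normality under the assumptions of [13] on the pairs, provided that $a>3$, or that $1<a\le3$ and $n^{a-1}h_n^4/(\log n)^{28}\to\infty$. It needs neither stationarity, nor a bounded kernel or one of bounded variation, nor the condition $h_{n+1}/h_n\to1$. Theorem 4.4 gives stationary counterexamples. Together they show that, in this framework and for $h_n=n^{-\beta}$ with $0<\beta<1$, the critical exponent is
$$a^*(\beta)=\min(1+4\beta,\,3).$$
For the usual bandwidth $n^{-1/5}$ it equals $9/5$. We do not decide what happens at $a=a^*(\beta)$.

The positive result uses Bernstein blocks and Newman's inequality, together with two estimates. The first, Lemma 2.3, replaces the factor $h_n^{-3}$ above by $h_n^{-2}\log(1/h_n)$. It should be regarded as a version, summed over the lags, of Demichev's optimal estimate [5] for the covariance of two indicators. Demichev [6] also used conditions on pair laws to weaken covariance conditions, for empirical processes. The second estimate, Lemma 3.3, gives the Lindeberg condition for long blocks by matching each time scale with a space scale. The counterexample hides rare large clusters from all the pair laws. It is related in spirit to the pairwise independent sequences of Janson [9]. Here, however, the hiding must be done by monotone functions of independent variables, and with very small covariances.

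## 2 Definitions, assumptions and preliminaries

A family of variables is associated if any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Independent variables are associated. The property is preserved by nondecreasing maps, by unions of independent families and by convergence in distribution [7].

Let $X_1,X_2,\ldots$ be associated with common density $f$, let $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$, and let $h=h_n\to0$. Put
$$\widehat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad T_n(x)=\sqrt{nh}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big).$$
Throughout, $n$ is large and $C$ denotes constants independent of $n$. In Sections 2 and 3 the indices $j,k$ range over $\{1,\ldots,n\}$. We write $(u\otimes v)(s,t)=u(s)v(t)$. The assumptions are the following.

**(D)** For all $j,k$ there are nonnegative functions $g_{1,j,k}$ and $g_{2,j,k}$ such that, for bounded measurable $\varphi$,
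$$\mathbb E\varphi(X_j,X_k)=\iint\varphi(s,t)g_{1,j,k}(s,t)\,ds\,dt+\int\varphi(s,s)g_{2,j,k}(s)\,ds.$$

**(A′)**

- $\frac1n\sum_{j,k}|g_{1,j,k}-f\otimes f|\le C$;
- $\frac1n\sum_{j,k}g_{2,j,k}$ converges uniformly to a bounded continuous function $g_2$;
- $\lim_{q\to\infty}\limsup_{n\to\infty}\omega_n(q)=0$, where $\omega_n(q)=\sup_s\frac1n\sum_{|j-k|\ge q}g_{2,j,k}(s)$.

**(C$_a$)** The variables are square integrable, $a>1$, and $\frac1n\sum_{|j-k|\ge r}\mathrm{Cov}(X_j,X_k)\le Cr^{1-a}$ for all $r\ge1$.

Condition (C$_a$) holds if $\mathrm{Cov}(X_j,X_k)\le C|j-k|^{-a}$ for $j\neq k$. Conditions (D) and (A′) follow from the hypotheses of Theorem 4.5 of [13]. Only the last item needs comment. Conditions (5) and (7) of [13] say that the part of $\frac1n\sum g_{2,j,k}$ coming from pairs within the same block of length $q$ converges uniformly to a function $g_{2,q}$, and that $g_{2,q}\to g_2$ uniformly. (The printed form of (5) omits the division by the block length, which (7) requires.) Indices at distance at least $q$ lie in different blocks, so $\limsup_n\omega_n(q)\le\sup|g_2-g_{2,q}|$.

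Under (D) and (A′), the density $f=g_{2,j,j}$ is essentially bounded, $\omega_n(0)\le C$, and $\omega_n(q_n)\to0$ whenever $q_n\to\infty$.

LEMMA 2.1. *Suppose (D) and (A′) hold, and let $\phi,\psi\in L^1\cap L^2$ and $q\ge0$. Then*
$$\sum_{|j-k|\ge q}\big|\mathrm{Cov}(\phi(X_j),\phi(X_k))\big|\le Cn\|\phi\|_1^2+n\,\omega_n(q)\|\phi\|_2^2.\tag{1}$$
*If $\phi,\psi\ge0$, then*
$$\sum_{|j-k|\ge q}\mathrm{Cov}(\phi(X_j),\psi(X_k))\ge-Cn\|\phi\|_1\|\psi\|_1.\tag{2}$$
*Moreover, $\mathrm{Cov}(T_n(x),T_n(y))$ tends to $g_2(x)\int K^2$ if $x=y$, and to $0$ otherwise.*

*Proof.* The inequalities follow from
$$\mathrm{Cov}(\phi(X_j),\psi(X_k))=\iint(\phi\otimes\psi)(g_{1,j,k}-f\otimes f)+\int\phi\psi\,g_{2,j,k}.$$
The same identity gives
$$\mathrm{Cov}(T_n(x),T_n(y))=O(h)+\int K(u)K\Big(u+\frac{y-x}h\Big)\frac1n\sum_{j,k}g_{2,j,k}(x-hu)\,du.$$
For $x=y$, use dominated convergence. For $x\ne y$, use the fact that $\int|K(u)K(u+t)|\,du\to0$ as $|t|\to\infty$. □

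The next lemma is a form of Newman's inequality [12]. We say that $\widetilde\Phi$ dominates $\Phi$ if both $\widetilde\Phi+\Phi$ and $\widetilde\Phi-\Phi$ are coordinatewise nondecreasing.

LEMMA 2.2. *Let $\Phi,\Psi,\widetilde\Phi,\widetilde\Psi$ be square integrable real functions of $(X_1,\ldots,X_n)$. If $\widetilde\Phi$ dominates $\Phi$ and $\widetilde\Psi$ dominates $\Psi$, then $|\mathrm{Cov}(\Phi,\Psi)|\le\mathrm{Cov}(\widetilde\Phi,\widetilde\Psi)$.*

*Proof.* Add the nonnegative quantities $\mathrm{Cov}(\widetilde\Phi+\Phi,\widetilde\Psi\pm\Psi)$ and $\mathrm{Cov}(\widetilde\Phi-\Phi,\widetilde\Psi\mp\Psi)$. □

For a bounded interval $J$, let $\chi_J$ be the distribution function of the uniform law on $J$.

LEMMA 2.3. *Suppose (D), (A′) and (C$_a$) hold, and let $p=p_n$ satisfy $p^{1-a}\log(1/h)=o(h^2)$. Then, uniformly over intervals $J,J'$ of length $2h$,*
$$\sum_{|j-k|\ge p}\mathrm{Cov}(\chi_J(X_j),\chi_{J'}(X_k))=o(nh).$$

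*Proof.* Let $J_0=J$, and let $J_{i+1}$ be the interval of length $2|J_i|$ adjoining $J_i$ on the left. Define $J'_0=J',J'_1,\ldots$ in the same way, moving to the right. Put
$$A_{i,l}=\frac1n\sum_{|j-k|\ge p}\mathrm{Cov}(\chi_{J_i}(X_j),\chi_{J'_l}(X_k))\ge0.$$
The functions $\chi_{J_{i+1}}-\chi_{J_i}$ and $\chi_{J'_l}-\chi_{J'_{l+1}}$ are nonnegative, with integrals at most $3|J_i|$ and $3|J'_l|$. Hence (2) gives
$$A_{i,l}-A_{i+1,l}-A_{i,l+1}+A_{i+1,l+1}\le Ch^22^{i+l}.$$
Summing over $i+l<N$, we get
$$A_{0,0}-\sum_{i+l=N}A_{i,l}+\sum_{\substack{i+l=N+1\\ i,l\ge1}}A_{i,l}\le CNh^22^N.\tag{3}$$

Let $H(s,t)=\frac1n\sum_{|j-k|\ge p}\mathrm{Cov}(\mathbf 1_{\{X_j>s\}},\mathbf 1_{\{X_k>t\}})\ge0$. By Hoeffding's covariance formula, $A_{i,l}$ is the average of $H$ over $J_i\times J'_l$, and $\iint H\le Cp^{1-a}$. The rectangles with $i+l=N$ have disjoint interiors and common area $v=4h^22^N$. So (3) yields
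$$A_{0,0}\le Cp^{1-a}/v+CNv.$$
Given $\epsilon\in(0,1)$, choose $N$ so that $v$ is within a factor $2$ of $\epsilon h/\log(1/h)$. Then $1\le N\le C\log(1/h)$ for large $n$, and $\limsup A_{0,0}/h\le C\epsilon$. □

## 3 Asymptotic normality of the estimator

In this section we suppose (D), (A′), (C$_a$) and the following condition on the bandwidth.

**(H)** $h\to0$ and $nh\to\infty$. If $a\le3$, also $n^{a-1}h^4/(\log n)^{28}\to\infty$.

The proof is divided into three lemmas, in which $K$ is Lipschitz and vanishes outside $[-1,1]$. Fix distinct points $x_1,\ldots,x_d$ and real numbers $c_1,\ldots,c_d$, and put
$$\phi(s)=\sum_ic_iK\Big(\frac{x_i-s}h\Big),\qquad\xi_j=\phi(X_j)-\mathbb E\phi(X_j),\qquad I=\bigcup_i[x_i-h,x_i+h],$$
$$Q=\sqrt{nh},\qquad\ell=\log n,\qquad\sigma^2=\sum_ic_i^2g_2(x_i)\int K^2.$$

We use two block lengths, $p$ and $P$. If $a>3$, choose $2/(a-1)<\gamma<\gamma'<1$ and let $p=\lceil h^{-\gamma}\rceil$, $P=\lceil h^{-\gamma'}\rceil$. If $a\le3$, let $p=\lceil(\ell/h)^{2/(a-1)}\rceil$ and $P=\lceil p\ell\rceil$. In the latter case $(P^2\ell^{10}/n)^{a-1}\le C\ell^{28}/(n^{a-1}h^4)$, so
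$$P^2\ell^{10}=o(n),\qquad P^{1-a}\le p^{1-a}\le h^2/\ell^2.\tag{4}$$
In both cases,
$$p\to\infty,\quad p=o(P),\quad P=o(n),\quad Ph=o(Q),\quad p^{1-a}\log(1/h)=o(h^2).\tag{5}$$

When $a\le3$ we must discard some indices, because (A′) only controls averages. Put
$$r_0=\lceil1/(h\ell)\rceil,\qquad\tau=Q/\ell^2,\qquad\mathcal R=\{2^\nu r_0:\ \nu=0,1,\ldots,\ 2^\nu r_0\le P\}.$$
For $r\in\mathcal R$ with $r>\tau$, put
$$\theta_r=\frac\tau{r\ell^3},\qquad\psi_r(s)=\Big(1-\frac{\mathrm{dist}(s,I)}{\theta_r}\Big)_+.$$
By (4), $h\le\theta_r\le1$, so $\|\psi_r\|_2^2\le\|\psi_r\|_1\le C\theta_r$. Call $j$ *bad* if, for some such $r$,
$$\sum_k|\mathrm{Cov}(\psi_r(X_j),\psi_r(X_k))|>\ell^2\theta_r.$$
Since $|\mathcal R|\le C\ell$, inequality (1) shows that at most $Cn/\ell$ indices are bad. When $a>3$, put $r_0=P$ and call no index bad. In both cases $r_0h\to0$.

Cut $\{1,\ldots,n\}$ into consecutive runs whose lengths are alternately $P$ and $p$. The *blocks* are the complete runs of length $P$, with their bad indices removed. For a block $B$, write $S_B=Q^{-1}\sum_{j\in B}\xi_j$.

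LEMMA 3.1. *We have $Q^{-1}\sum_j\xi_j-\sum_BS_B\to0$ in $L^2$, and $\sum_B\mathbb ES_B^2\to\sigma^2$.*

*Proof.* The set $J$ of indices outside the blocks has $o(n)$ elements. For fixed $q\geq1$, (1) gives
$$\mathrm{Var}\Big(\sum_{j\in J}\xi_j\Big)\le Cq|J|h+Cnh^2+Cnh\,\omega_n(q).$$
Divide by $nh$, and let $n\to\infty$ and then $q\to\infty$. This proves the first assertion. By Lemma 2.1, it follows that $\mathrm{Var}(\sum_BS_B)\to\sigma^2$. By (1) with $q=p$, the covariances between distinct blocks contribute $o(1)$ to this variance. □

LEMMA 3.2. *For every real $u$, $\ \mathbb Ee^{iu\sum_BS_B}-\prod_B\mathbb Ee^{iuS_B}\to0$.*

*Proof.* For a suitable $C$, the function $\chi=C\sum_i\chi_{[x_i-h,x_i+h]}$ dominates $\phi$. For any set $J$ of indices, the real and imaginary parts of $\exp(iuQ^{-1}\sum_{j\in J}\xi_j)$ are then dominated by $|u|Q^{-1}\sum_{j\in J}\chi(X_j)$. Detach the blocks one at a time and apply Lemma 2.2. The difference in the statement has modulus at most
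$$\frac{4u^2}{nh}\sum_{|j-k|\ge p}\mathrm{Cov}(\chi(X_j),\chi(X_k)),$$
which tends to zero by (5) and Lemma 2.3. □

LEMMA 3.3. *For every $\epsilon>0$, $\ \sum_B\mathbb E\big(S_B^2\mathbf 1_{\{|S_B|>\epsilon\}}\big)\to0$.*

*Proof.* For a set $D$ of indices, let $N_D$ be the number of $j\in D$ with $X_j\in I$. We shall find variables $R_B\ge0$ and numbers $\delta_n\to0$ such that
$$N_B^2\le\delta_nQN_B+R_B,\qquad\sum_B\mathbb ER_B=o(nh).\tag{6}$$
This suffices. Indeed, $Q|S_B|\le C(N_B+Ph)$ and $Ph=o(Q)$. So on the event $\{|S_B|>\epsilon\}$, for large $n$, we have $N_B\ge\epsilon Q/(2C)$ and $Q^2S_B^2\le4C^2N_B^2\le8C^2R_B$.

The number $N_B^2$ counts the ordered pairs $(j,k)\in B^2$ with $X_j,X_k\in I$. Let $q=\lceil\sqrt Q\rceil$. At most $2qN_B$ of these pairs have $|j-k|<q$. Let $R'_B$ count those with $q\le|j-k|\le2r_0$. By (1),
$$\sum_B\mathbb ER'_B\le Cnr_0h^2+Cnh^2+Cnh\,\omega_n(q)=o(nh).$$
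If $a>3$ there are no other pairs, and (6) follows.

Suppose now that $a\le3$. For each $r\in\mathcal R$, cut every run of length $P$ into consecutive pieces of length $r$, the last possibly shorter, and remove the bad indices. Call two pieces of the same run *linked* if their ranks differ by $2$, $3$ or $4$. There are at most $Cn/r$ linked pairs, each piece belongs to at most six of them, and indices in linked pieces differ by more than $r$.

Every remaining pair $(j,k)$ has $2r<|j-k|\le4r$ for some $r\in\mathcal R$, and so lies in two linked pieces at that scale. For $y,z\ge0$ we have
$$yz\le\tau(y+z)+(y-\tau)_+(z-\tau)_+.$$
Hence the number of remaining pairs in $B$ is at most $C\ell\tau N_B+R''_B$, where
$$R''_B=2\sum_{r\in\mathcal R}\ \sum_{D,D'\subset B\text{ linked}}(N_D-\tau)_+(N_{D'}-\tau)_+.$$
As $\ell\tau=o(Q)$, it remains to prove that $\sum_B\mathbb ER''_B=o(nh)$.

Only the scales $r>\tau$ contribute. For a piece $D$ at such a scale, let $V_D=\sum_{j\in D}\psi_r(X_j)\ge N_D$. Then $\mathbb EV_D\le Cr\theta_r\le\tau/2$. Since $D$ has no bad index, $\mathrm{Var}(V_D)\le r\ell^2\theta_r=\tau/\ell$. Therefore
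$$\mathbb E(V_D-\tau)_+\le\frac{\mathrm{Var}(V_D)}{2\tau}\le\frac1\ell.$$
Furthermore, $\theta_r^{-1}\sum_{j\in D}X_j$ dominates $(V_D-\tau)_+$. By Lemma 2.2,
$$\mathbb E\big[(N_D-\tau)_+(N_{D'}-\tau)_+\big]\le\frac1{\ell^2}+\frac1{\theta_r^2}\sum_{j\in D,\,k\in D'}\mathrm{Cov}(X_j,X_k).$$
Sum over the linked pairs and the scales, using (C$_a$), $a\le3$ and (4):
$$\sum_B\mathbb ER''_B\le C\sum_{r\in\mathcal R}\Big(\frac n{r\ell^2}+\frac{\ell^{10}r^{3-a}}h\Big)\le C\frac{nh}\ell+C\frac{\ell^{11}P^{3-a}}h\le C\frac{nh}\ell+C\ell^9P^2h=o(nh).$$
□

We can now put the lemmas together and remove the restriction on the kernel.

THEOREM 3.4. *Let $X_1,X_2,\ldots$ be associated with a common density, and suppose (D), (A′), (C$_a$) and (H) hold. Let $K\in L^1\cap L^2$. Then, for distinct $x_1,\ldots,x_d$, the vector $(T_n(x_1),\ldots,T_n(x_d))$ converges in distribution to a centered Gaussian vector with independent coordinates of variances $g_2(x_i)\int K^2$.*

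*In particular, for $h_n=n^{-\beta}$ with $0<\beta<1$, condition (H) holds whenever $a>\min(1+4\beta,3)$.*

*Proof.* First let $K$ be Lipschitz and vanish outside $[-1,1]$. By Lemmas 3.1 and 3.3, Lindeberg's theorem applies to independent copies of the $S_B$. Thus $\prod_B\mathbb Ee^{iuS_B}\to e^{-u^2\sigma^2/2}$. Lemmas 3.1 and 3.2 then show that $\sum_ic_iT_n(x_i)$ converges to $N(0,\sigma^2)$, and the Cramér–Wold device gives the assertion. Multiplying $h$ by a constant preserves (H), so the assertion holds for every Lipschitz kernel with compact support.

For general $K$, take such a kernel $K'$ close to $K$ in $L^2$. By (1), replacing $K$ by $K'$ changes $T_n(x_i)$ by a centered variable of variance at most $Ch\|K-K'\|_1^2+C\|K-K'\|_2^2$. Let $n\to\infty$, and then $K'\to K$. □

## 4 Failure of normality below the critical exponent

Fix $0<\beta<1$, $h=n^{-\beta}$, $1<a<\min(1+4\beta,3)$, and a square integrable probability density $K$. Let $f$ be a continuous density that is positive exactly on $(-6,6)$ and equals $1/10$ on $[-4,4]$. Sequences are now indexed by $\mathbb Z$.

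We first build random densities that spoil the normal approximation at one sample size $n$. Afterwards we combine infinitely many sample sizes. The symbols below are defined afresh.

Put $\beta'=\max(1/2,\beta)$, so that $(a-1)\beta'<2\beta$. Choose an odd integer $m\ge3$ so large that $\delta=\beta/(2m-1)$ satisfies
$$\beta'+3\delta<1,\qquad(a-1)(\beta'+3\delta)+5\delta\le2\beta.$$
Choose $A\ge1$ with $\int_{-A}^AK\ge1/2$, and let $\eta=1/(240m)$. Let $M\ge1$ be a constant, to be chosen at the end; the constants $C$ may depend on it. Put
$$\lambda=n^\delta,\qquad L=\lceil\lambda^3n^{\beta'}\rceil,\qquad s_k=h\lambda^k,\qquad d_k=h/s_{k-1}=\lambda^{1-k}.$$
Then
$$s_{2m-1}=1,\quad s_m^2=h\lambda,\quad L=o(n),\quad L\ge\lambda^3\max(h^{-1},\sqrt n),\quad h^2\lambda^5/L\le CL^{-a}.\tag{7}$$

For a function $v$ of integral zero, write $\bar v(t)=\int_t^\infty v$, and call $v$ *upward* if $\bar v\ge0$. Let $\rho_0$ be the uniform density on $[-Ah,Ah]$. For $1\le k\le m+2$, let $\rho_k$ be the uniform density on $(-1)^k[s_k,2s_k]$, and put
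$$u_k=\rho_{k-1}-\rho_k,\qquad v_k=(-1)^{k+1}u_k.$$
Then $0\le\bar v_k\le1$, and $\bar v_k$ vanishes outside $[-2s_k,2s_k]$. For $k\ge2$ it equals $1$ on $[-s_{k-1},s_{k-1}]$. Consequently
$$\bar v_l\ge\bar v_k\ \ (l\ge k+2),\qquad\|v_k\|_\infty\le1/s_{k-1},\qquad0\le\int t\,v_k(t)\,dt\le4s_k.\tag{8}$$
Finally, let $\kappa(r)=(L-|r|)_+/L^2$ and $\kappa_2=\kappa*\kappa$. Both sequences are bounded by $1/L$, and the Fourier transform of $\kappa$ takes values in $[0,1]$.

We define $f_j^0$ as $f$ plus terms of three kinds. The first kind creates negative dependence near the origin. The second creates rare clusters. The third makes their contributions to the pair densities cancel near the origin. The terms are driven by finitely many mutually independent i.i.d. sequences, whose collection we denote by $W$.

**Kind I.** Let $1\le k\le m$, $v=v_k$ and $w=v_{k+2}$. Write $v=\rho^+-\rho^-$, where $\{\rho^+,\rho^-\}=\{\rho_{k-1},\rho_k\}$. Let $\mu^\pm$ be the uniform density on $\pm[2d_k,4d_k]$, and put $z_k=\mu^+-\mu^-$. Consider the four rows of the following table.

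| $y$ | $y'$ | sign |
|---|---|---|
| $\rho^+-\mu^-$ | $w-v$ | $+$ |
| $\rho^--\mu^-$ | $w+v$ | $+$ |
| $\mu^+-\rho^+$ | $w+v$ | $-$ |
| $\mu^+-\rho^-$ | $w-v$ | $-$ |

Each $y$ is upward because $s_k\le d_k$, and each $y'$ is upward by (8). Since $h/d_k^2\le1/\lambda$, there is $q_k\le1/2$ with $q_k(1-q_k)=h/d_k^2$. For each row, take i.i.d. Bernoulli$(q_k)$ variables $B_i$ and let $\zeta_i=\pm\eta d_k(B_i-q_k)$, with the sign of that row. The $\zeta_i$ are the variables included in $W$; they have variance $\eta^2h$. The term for the row is
$$\zeta_j\,y+\frac14\Big(\sum_i\kappa(j-i)\zeta_i\Big)y'.$$

**Kind II.** Let $\alpha=\rho_0-\rho_m=\sum_{k\le m}u_k$, which is upward because $m$ is odd. Let $\theta=M\sqrt{nh}/L$. Take i.i.d. Bernoulli$(\pi)$ variables $Z_i$, where $\pi\le1/2$ and $\pi(1-\pi)=\eta^2/(2mM^2n)$. The term is
$$\theta\Big(\sum_{i=j-L+1}^j(Z_i-\pi)\Big)\alpha.$$

**Kind III.** Let $e=v_{m+2}$. Put $\nu_1=\nu_2=1$ and $\nu_k=2$ for $3\le k\le m$. There is one term for each pair $(u,c)$ in the list
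$$\Big(u_k-u_l,\ \frac\kappa{2m}\Big),\quad1\le k<l\le m;\qquad\quad\Big(v_k,\ \frac\kappa2-\frac{\nu_k\kappa_2}4\Big),\quad1\le k\le m.$$
Each sequence $c$ is symmetric, is supported in $|r|\le2L-2$, and has a nonnegative Fourier transform. By the Fejér–Riesz theorem, there is a real sequence $\varphi$ supported in $[0,2L-2]$ with
$$2\sum_i\varphi(i)\varphi(i+r)=\eta^2h\,c(r)\quad\text{for all }r.$$
In particular, $\sum_i\varphi(i)^2\le h/L$. Take two sequences $\varepsilon^+_i,\varepsilon^-_i$ of independent symmetric signs. The term is
$$\sum_\pm\sum_i\varepsilon_i^\pm\big(2|\varphi(j-i)|\,e\pm\varphi(j-i)\,u\big).$$
By (8), both $2e+u$ and $2e-u$ are upward. Separating the positive and negative parts of $\varphi$, we write this term as a sum of four products. Each is $2e+u$ or $2e-u$ times a linear form in the signs with nonnegative weights.

Thus $f_j^0-f$ is a sum of a bounded number of products of a *coefficient* and an upward function. Each coefficient is a centered linear form in $W$, with nonnegative weights and variance at most $Ch$. Each upward function is supported in $[-4,4]$ and bounded by $C/h$. If $|j-j'|\ge2L$, then $f^0_j$ and $f^0_{j'}$ use disjoint parts of $W$.

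LEMMA 4.1. *For $r\ge1$, the function $\Gamma_r^0=\mathbb E\big[(f_0^0-f)\otimes(f_r^0-f)\big]$ satisfies*
$$\|\Gamma^0_r\|_\infty\le\frac C{\lambda L},\qquad\Big|\iint st\,\Gamma_r^0(s,t)\,ds\,dt\Big|\le CL^{-a}.$$

*Proof.* The terms are independent and centered, so their contributions add. Write $v^{\otimes2}=v\otimes v$. One row of kind I contributes
$$\eta^2h\Big[\frac{\kappa(r)}4(y\otimes y'+y'\otimes y)+\frac{\kappa_2(r)}{16}\,y'^{\otimes2}\Big].$$
Summing over the four rows gives
$$\sum y\otimes y'=(z_k+v)\otimes(w-v)+(z_k-v)\otimes(w+v)=2z_k\otimes w-2v^{\otimes2}$$
and $\sum y'^{\otimes2}=4v^{\otimes2}+4w^{\otimes2}$. So the contribution of kind I at level $k$ is
$$\eta^2h\Big[-\kappa(r)v_k^{\otimes2}+\frac{\kappa_2(r)}4\big(v_k^{\otimes2}+v_{k+2}^{\otimes2}\big)+\frac{\kappa(r)}2\big(z_k\otimes v_{k+2}+v_{k+2}\otimes z_k\big)\Big].$$

Kind II contributes $\eta^2h\,\kappa(r)\alpha^{\otimes2}/(2m)$. A term of kind III contributes
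$$\eta^2h\,c(r)\,u^{\otimes2}+8\sum_i|\varphi(i)\varphi(i+r)|\,e^{\otimes2},$$
and the coefficient of $e^{\otimes2}$ here is at most $8h/L$. We also have the identity
$$\alpha^{\otimes2}+\sum_{k<l\le m}(u_k-u_l)^{\otimes2}=m\sum_{k\le m}v_k^{\otimes2}.$$
Hence, for $k\le m$, the total coefficient of $v_k^{\otimes2}$ is
$$\eta^2h\Big[-\kappa+\frac{\nu_k\kappa_2}4+\frac\kappa2+\Big(\frac\kappa2-\frac{\nu_k\kappa_2}4\Big)\Big](r)=0.$$

What remains is a combination, with coefficients $O(h/L)$, of $v_{m+1}^{\otimes2}$, $v_{m+2}^{\otimes2}$, the functions $z_k\otimes v_{k+2}$ and their transposes. By (7) and (8), after multiplication by $h$ their supremum norms are at most
$$h/s_m^2=\lambda^{-1}\qquad\text{or}\qquad h/(d_ks_{k+1})=\lambda^{-2}.$$
After multiplication by $h$, their integrals against $st$ are at most
$$Chs_{m+2}^2=Ch^2\lambda^5\qquad\text{or}\qquad Chd_ks_{k+2}=Ch^2\lambda^3.$$
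The last inequality in (7) completes the proof. □

The functions $f_j^0$ may take negative values, so we truncate the coefficients. The coefficients $\zeta_j$ of the functions $y$ are left unchanged. Every other coefficient $\xi$ is replaced by $[\xi]-\mathbb E[\xi]$, where $[\xi]$ is defined as follows. For kinds I and III, it is $\xi$ clipped to $[-h/\lambda,h/\lambda]$. For kind II, it is $\min(\xi,\lambda\theta)$. Denote the resulting functions by $f_j$.

LEMMA 4.2. *For large $n$, the $f_j$ form a stationary sequence of random probability densities with the following properties.*

*(a) $\mathbb Ef_j=f$. Moreover, $f_j=f$ outside $[-4,4]$ and $f_j\ge1/40$ on $[-4,4]$. For every $t$, the quantity $\int_t^\infty f_j$ is nondecreasing in $W$, and $\mathbb E|\int_t^\infty(f_j-f)|\le C\sqrt h$.*

*(b) $\Gamma_r=\mathbb E(f_0\otimes f_r)-f\otimes f$ satisfies the bounds of Lemma 4.1 for $r\ge1$, and vanishes for $r\ge2L$.*

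*(c) The variable $Z=\sum_{i=1}^{n-L+1}Z_i$ satisfies $\mathbb EZ\le\eta^2/(mM^2)$, $\|Z\|_4\le2$ and*
$$\frac1{\sqrt{nh}}\sum_{j=1}^n\mathrm{Cov}\Big(\int K(-t/h)f_j(t)\,dt,\ Z\Big)\ge\frac{\eta^2}{16AmM}.$$

*Proof.* We first show that the truncation is negligible. A clipped coefficient of kind I has variance at most $h/L$, and its summands are bounded by $1/L$. For kind III, the squared weights sum to at most $h/L$. Since $Lh\ge\lambda^3$, the inequalities of Bernstein and Hoeffding give $\mathbb P(|\xi|>h/\lambda)\le2e^{-\lambda/3}$ in both cases. For kind II, $\mathbb P(\xi>\lambda\theta)\le(L\pi)^\lambda\le e^{-\lambda}$, because $L\pi\to0$. All coefficients are bounded by a power of $n$, and $\lambda=n^\delta$. So the truncation changes each coefficient by $O(n^{-N})$ in $L^2$, for every $N$. Together with Lemma 4.1 and the finite range of dependence, this proves (b).

Next we prove the lower bound in (a). Each of the $4m$ products $\zeta_jy$ has the form $\eta d_k(B_j-q_k)(\rho-\mu)$, with $\rho\in\{\rho^+,\rho^-\}$ and $\mu\in\{\mu^+,\mu^-\}$. It is therefore at least
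$$-\eta d_k(q_k\rho+\mu)\ge-3\eta,$$
where we used $q_k\le2h/d_k^2$, $\rho\le1/s_{k-1}$ and $\mu\le1/(2d_k)$. Their sum is at least $-1/20$. The clipped products of kinds I and III are $O(1/\lambda)$. The coefficient of kind II lies in $[-\theta L\pi,2\lambda\theta]$, so that term is at least
$$-\frac{\theta L\pi}h-\frac{2\lambda\theta}{s_m}\ge-\frac C{\sqrt{nh}}-\frac C{\lambda^2}.$$
Hence $f_j\ge1/40$ on $[-4,4]$ for large $n$. The rest of (a) holds because the coefficients are centered, nondecreasing in $W$ and of variance at most $Ch$, while the functions they multiply are upward and bounded in $L^1$.

For (c), note that $Z$ is binomial with mean at most $n\pi\le\eta^2/(mM^2)\le1$, so $\mathbb EZ^4\le15$. Only the term of kind II is correlated with $Z$. Up to the truncation error, the left-hand side in (c) equals
$$\frac{(n-L+1)L\theta\,\pi(1-\pi)}{\sqrt{nh}}\int K(-t/h)\alpha(t)\,dt.$$
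The first factor tends to $\eta^2/(2mM)$. The integral is at least $1/(4A)-h/s_m$, and $h/s_m\to0$. □

Let $F$ and $F_j$ be the distribution functions of $f$ and $f_j$. For a sequence $Y$ with marginal density $f$, say that $Y$ has *pair errors* $(\epsilon_r)$ if, for every $r\ge1$, the pair $(Y_0,Y_r)$ has a density between $(1-\epsilon_r)f\otimes f$ and $(1+\epsilon_r)f\otimes f$. Put $\gamma_r=100\|\Gamma_r\|_\infty$. Then $|\Gamma_r|\le\gamma_r\,f\otimes f$ and $\sum_r\gamma_r\le C/\lambda$.

LEMMA 4.3. *Let $Y$ be stationary, associated and independent of $W$, with marginal density $f$ and pair errors $\epsilon_r\le1$. Put $Y'_j=F_j^{-1}(F(Y_j))$. For large $n$, the sequence $Y'$ is stationary and associated, with marginal density $f$ and pair errors $(1+\epsilon_r)(1+\gamma_r)-1$. Given $W$, the density of $Y'_j$ is $f_j$. Moreover, $\mathbb E|Y'_j-Y_j|\le C\sqrt h$. If $\epsilon_r=0$, then $\mathrm{Cov}(Y'_0,Y'_r)\le CL^{-a}$.*

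*Proof.* By Lemma 4.2(a), $Y'_j$ is a nondecreasing function of $(Y_j,W)$, so $Y'$ is associated. Stationarity and the assertions about the one-dimensional laws are immediate. Also,
$$\mathbb E|Y_j'-Y_j|=\int_{-4}^4\mathbb E|F_j-F|\le C\sqrt h.$$
Given $W$, the map $(Y_0,Y_r)\mapsto(Y'_0,Y'_r)$ carries the density $f\otimes f$ to $f_0\otimes f_r$. Averaging over $W$, we see that the law of $(Y_0',Y_r')$ lies between the measures with densities $(1\pm\epsilon_r)(f\otimes f+\Gamma_r)$. The remaining assertions follow from this and Lemma 4.2(b). □

It remains to apply this transformation along a sparse sequence of sample sizes.

THEOREM 4.4. *Let $0<\beta<1$, $h_n=n^{-\beta}$, $1<a<\min(1+4\beta,3)$ and $0<\epsilon\le1$. Let $K$ be a square integrable probability density. There is a strictly stationary associated sequence $X$, with a continuous compactly supported density $f$ satisfying $f(0)>0$, such that:*

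*(i) $\mathrm{Cov}(X_0,X_r)\le Cr^{-a}$ for all $r\ge1$;*

*(ii) $(X_0,X_r)$ has a density $p_r$ with $|p_r-f\otimes f|\le\epsilon_r\,f\otimes f$, where $\sum_{r\ge1}\epsilon_r\le\epsilon$;*

*(iii) $T_n(0)$ does not converge in distribution to any normal law, degenerate or not.*

*Proof.* Let $X^{(0)}$ be i.i.d. with density $f$. Obtain $X^{(i)}$ from $X^{(i-1)}$ by Lemma 4.3, with sample size $n_i$ and a new independent family $W$. Write $L_i$ and $\gamma_r^{(i)}$ for the corresponding quantities, and $T_n[Y]$ for the statistic $T_n(0)$ computed from a sequence $Y$.

For each $i\ge1$ there is $\delta_i\in(0,L_i^{-a}]$ with the following property. If $Y$ has marginal density $f$ and $\sup_j\mathbb E|Y_j-X_j^{(i)}|\le\delta_i$, then
$$\mathbb E\big|T_{n_i}[Y]-T_{n_i}[X^{(i)}]\big|\le1/i.\tag{9}$$
To see this, approximate $K$ in $L^1$ by a Lipschitz function and use the boundedness of $f$. Put $\delta_0=1$. Choose the $n_i$ successively, so large that the $L_i$ increase and
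$$\sum_r\gamma_r^{(i)}\le\epsilon\,2^{-i-1},\qquad\mathbb E|X_0^{(i)}-X_0^{(i-1)}|\le2^{-i}\min_{l<i}\delta_l.$$
Then $X_j^{(i)}$ converges in $L^1$ to a limit $X_j$, and $\mathbb E|X_j-X_j^{(i)}|\le\delta_i$. The limit sequence is stationary and associated, with marginal density $f$.

By induction, $X^{(i)}$ has pair errors
$$\prod_{l\le i}(1+\gamma_r^{(l)})-1\le\epsilon_r:=2\sum_l\gamma_r^{(l)}.$$
The corresponding inequalities between measures pass to weak limits. This proves (ii).

Given $r\ge1$, let $i$ be the least index with $r<2L_i$. The pair error of $X^{(i-1)}$ at lag $r$ is zero, so $\mathrm{Cov}(X_0^{(i)},X_r^{(i)})\le CL_i^{-a}$. All the variables are bounded by $6$. Hence passing from $X^{(i)}$ to $X$ changes this covariance by at most $12\delta_i\le12L_i^{-a}$. This proves (i).

The bound on the pair errors shows that, for $X$ and for every $X^{(i)}$,
$$\mathbb ET_n(0)^2\le V:=\|f\|_\infty\|K\|_2^2+2\|f\|_\infty^2.$$
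The constant $V$ does not depend on $M$. Let $T=T_{n_i}[X^{(i)}]$, let $Z$ be the variable of Lemma 4.2(c) at stage $i$, and put $t=M/(32A)$. By that lemma, Lemma 4.3 and Hölder's inequality,
$$\frac{\eta^2}{16AmM}\le\mathbb E(TZ)\le t\,\mathbb EZ+\|T\|_2\|Z\|_4\,\mathbb P(T>t)^{1/4}\le\frac{\eta^2}{32AmM}+2\sqrt V\,\mathbb P(T>t)^{1/4}.$$
Thus $\mathbb P(T>t)\ge c_0M^{-4}$, where $c_0>0$ depends on neither $M$ nor $i$. By (9),
$$\liminf_{i\to\infty}\mathbb P\big(T_{n_i}[X]\ge t-1\big)\ge c_0M^{-4}.\tag{10}$$
A normal limit of $T_n[X]$ would have mean zero and variance at most $V$. For $t>1$, it would give mass at most $\exp(-(t-1)^2/(2V))$ to $[t-1,\infty)$. Choose $M$ at the outset so large that $t>1$ and this bound is smaller than $c_0M^{-4}$. Then (10) excludes such a limit, which proves (iii). □

The sequence of Theorem 4.4 satisfies (D), (A′) and (C$_a$), so the exponent $\min(1+4\beta,3)$ in Theorem 3.4 cannot be lowered. It also satisfies every hypothesis of Theorems 4.5 and 4.6 of [13] when $K$ is, for instance, the Epanechnikov kernel. Indeed, $g_{2,j,k}=f\,\mathbf 1_{\{j=k\}}$, so $g_{2,q}=g_2=f$. The averages $\frac1n\sum_{j,k}|g_{1,j,k}-f\otimes f|$ converge uniformly by (ii), and $h_{n+1}/h_n\to1$. Those two theorems therefore need an additional assumption, such as the covariance condition of Theorem 3.4.
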